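# k-Median/Means with Outliers without Coresets: A Greedy Fpt Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyal, Jaiswal and Kumar (IPEC'20), and later Chen, Han, Xu, Xu and Zhang (COCOON'23), gave randomized $(3+\varepsilon)/(9+\varepsilon)$-approximations for metric $k$-median/means with $m$ outliers in $((m+k)/\varepsilon)^{O(k)}\cdot n^{O(1)}$ time. We give a short proof of this theorem that uses no coreset, no sampling and no external result. The algorithm collects $O((k+m)\log(n/\varepsilon))$ facilities greedily and then tries every $k$ of them. It is deterministic and runs in $(k+m)^k\cdot\varepsilon^{-1}\cdot n^{O(1)}$ time for every $\varepsilon\in(0,1]$. One more averaging step gives the ratios $3$ and $9$, with no $\varepsilon$, in $(k+m)^k\cdot n^{O(1)}$ time.

**Keywords:** Approximation algorithm · Fixed-parameter tractability · Clustering with outliers · Greedy algorithm

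## 1 Introduction

In metric $k$-median/means we open $k$ facilities, and each client pays its distance/squared distance to the nearest open one. A few remote clients can dominate this cost. Charikar et al. [3] therefore proposed to leave $m$ clients unserved, which leads to $k$-median with outliers ($k$-MedO) and $k$-means with outliers ($k$-MeaO).

For fixed $\varepsilon$, iterative LP rounding gives polynomial-time ratios of $6.994+\varepsilon$ for $k$-MedO [10] and $53.002+\varepsilon$ for $k$-MeaO [13]. Jiang [12] recently obtained $9+\varepsilon$ for $k$-MeaO by combining a primal-dual algorithm, ball growing and color coding. That algorithm takes $2^{O(1/\varepsilon^3)}\cdot n^{O(1)}$ time, which is incomparable with the bounds studied here.

Fixed-parameter tractable (fpt) approximations may spend time exponential in $k$. Without outliers, they achieve the ratios $1+2/e+\varepsilon$ and $1+8/e+\varepsilon$, which are tight under Gap-ETH [7]. Agrawal et al. [1] reach these ratios with outliers, in time that is also exponential in $m$. Goyal et al. [9] keep $m$ out of the exponent, with ratios $3+\varepsilon$ and $9+\varepsilon$ in $((m+k)/\varepsilon)^{O(k)}\cdot n^{O(1)}$ time. They apply distance-weighted sampling to an approximate solution, and their analysis treats the near and far parts of each optimal cluster separately.

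Chen et al. [4] prove the same theorem by enumerating cluster leaders in a coreset. Their argument is brief once the coreset of [1] is available. That construction, however, needs a constant-factor algorithm for $(k+m)$-median/means, a decomposition into rings, a concentration bound that tolerates outliers, and a union bound over all solutions.

**Our Contribution.** We prove the main theorem of [4] from scratch, by shrinking the set of facilities instead of the set of clients. The proof has two steps.

1. A greedy procedure finds a small set $T$ of facilities that serves the non-outliers of an optimal solution at nearly optimal cost.
2. By the triangle inequality, some $k$ facilities of $T$ form a good solution.

The algorithm is deterministic, and its running time is only linear in $1/\varepsilon$.

The ingredients are known, and our contribution is to combine them into a proof of this theorem. The greedy analysis is that of Nemhauser et al. [14]. Greedy bicriteria algorithms for clustering without outliers appear in [2,11,15]. The closest to ours is that of Young [16], who also runs greedy on a capped cost. Viewing outliers as $m$ additional clusters is common to [1,8,9]. The inequality in the second step is Lemma 2.1 of Chrobak et al. [6]. Guessing the largest connection distance and absorbing $(\log n)^k$ into an fpt bound are standard. Everything we use is proved below.

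Section 2 contains the algorithm and its analysis, and Sect. 3 concludes.

## 2 A Greedy-Based Fpt Approximation

We treat both problems at once, with $z=1$ for $k$-MedO and $z=2$ for $k$-MeaO.

**Definition 1.** *($k$-MedO/$k$-MeaO) An instance consists of a metric $d$ on $n$ points, partitioned into clients $X$ and facilities $F$, and integers $1\le k\le|F|$ and $0\le m<|X|$. Write $d(x,S)=\min_{f\in S}d(x,f)$. The task is to choose $S\subseteq F$ with $|S|=k$ minimizing*

$$cost_m(X,S)=\min_{O\subseteq X:\,|O|=m}\ \sum_{x\in X\setminus O}d^z(x,S).$$

Fix an optimal solution with facilities $F^*$, outliers $O^*$, served clients $Y=X\setminus O^*$ and cost $\mathrm{OPT}$. As $X$ and $F$ are disjoint, $\mathrm{OPT}>0$. (If distinct points may be at distance zero, the only new case is $\mathrm{OPT}=0$. It is solved by also trying the $k$ distinct facility locations that host the most clients, or all locations if there are fewer.)

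The greedy procedure does not try to identify outliers. It minimizes the following sum over *all* clients.

**Definition 2.** *(Capped cost) For $M\ge0$ and nonempty $T\subseteq F$, let*

$$\Phi_M(T)=\sum_{x\in X}\min\{M,\ d^z(x,T)\}.$$

The purpose of the cap is to bound the starting cost, so that the number of greedy steps does not depend on the magnitude of the distances.

---

**Algorithm 1.** Greedy-based fpt approximation

**Require:** An instance $((X\cup F,d),k,m)$ and $\varepsilon\in(0,1]$

1. Set $N\leftarrow 6n^2/\varepsilon$ and $L\leftarrow\lceil (k+m)\ln N\rceil$.
2. For each client–facility distance $R$:
   - Set $M\leftarrow 2nR^z$, and let $T$ be any set of $k$ facilities.
   - Repeat $L$ times: choose $f\in F$ minimizing $\Phi_M(T\cup\{f\})$, and set $T\leftarrow T\cup\{f\}$.
   - Evaluate $cost_m(X,S)$ for every $S\subseteq T$ with $|S|=k$.
3. Return the cheapest set $S$ evaluated.

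---

We analyze the iteration with $R=\max_{x\in Y}d(x,F^*)$ and write $\Phi=\Phi_M$. Since $R^z\le \mathrm{OPT}\le nR^z$, this iteration has

$$2\,\mathrm{OPT}\le M\le 2n\,\mathrm{OPT}.\tag{1}$$

**Lemma 1.** *The final set $T$ of this iteration satisfies $\sum_{x\in Y}d^z(x,T)\le(1+\varepsilon/3)\,\mathrm{OPT}$.*

*Proof.* Let $H$ consist of $F^*$ and a nearest facility of each client in $O^*$, so $|H|\le k+m$. If a greedy step turns $T$ into $T'$, then

$$\Phi(T)-\Phi(H)\le\sum_{h\in H}\bigl(\Phi(T)-\Phi(T\cup\{h\})\bigr)\le(k+m)\bigl(\Phi(T)-\Phi(T')\bigr).$$

The first inequality holds client by client: a client gains at least as much from adding its nearest $h\in H$ as from switching to $H$, and its other gains are nonnegative. The second is the greedy choice. Rearranging,

$$\Phi(T')-\Phi(H)\le\Bigl(1-\frac1{k+m}\Bigr)\bigl(\Phi(T)-\Phi(H)\bigr).$$

Initially $\Phi(T)-\Phi(H)\le nM\le 2n^2\,\mathrm{OPT}$ by (1). Hence after $L$ steps,

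$$\Phi(T)-\Phi(H)\le e^{-L/(k+m)}\cdot 2n^2\,\mathrm{OPT}\le\frac{\varepsilon}{3}\,\mathrm{OPT}.$$

Each client in $O^*$ has a nearest facility in $H$, so its contribution to $\Phi(T)-\Phi(H)$ is nonnegative. Dropping these clients and using $F^*\subseteq H$ gives

$$\sum_{x\in Y}\min\{M,d^z(x,T)\}\le\sum_{x\in Y}d^z(x,H)+\frac\varepsilon3\,\mathrm{OPT}\le\Bigl(1+\frac\varepsilon3\Bigr)\mathrm{OPT}.$$

By (1), the right side is less than $M$. So no term on the left equals $M$, and the cap can be removed. □

**Lemma 2.** *This set $T$ contains a set $S$ of $k$ facilities with $cost_m(X,S)\le(3^z+\varepsilon)\,\mathrm{OPT}$.*

*Proof.* For each facility of $F^*$ take a nearest member of $T$, and extend these to a set $S\subseteq T$ of size $k$. If $x\in Y$ is served by $f\in F^*$, then

$$d(x,S)\le d(x,f)+d(f,T)\le 2d(x,f)+d(x,T).$$

By convexity, $(2a+b)^z\le3^{z-1}(2a^z+b^z)$ for $a,b\ge0$. Discarding $O^*$ and applying Lemma 1, we get

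$$cost_m(X,S)\le\sum_{x\in Y}d^z(x,S)\le3^{z-1}\Bigl(2+1+\frac\varepsilon3\Bigr)\mathrm{OPT}\le(3^z+\varepsilon)\,\mathrm{OPT}.\qquad\square$$

It remains to count the subsets that the algorithm evaluates.

**Theorem 1.** *For every $\varepsilon\in(0,1]$, Algorithm 1 is a deterministic $(3+\varepsilon)$-approximation for $k$-MedO and $(9+\varepsilon)$-approximation for $k$-MeaO. It runs in $(k+m)^k\cdot\varepsilon^{-1}\cdot n^{O(1)}$ time, and hence in $((m+k)/\varepsilon)^{O(k)}\cdot n^{O(1)}$ time.*

*Proof.* The ratios follow from Lemma 2. There are at most $n^2$ values of $R$. For each of them, building $T$ takes $L\cdot n^{O(1)}\le\varepsilon^{-1}n^{O(1)}$ time, and $|T|\le k+L\le(k+m)(2+\ln N)$. Since $t^k/k!\le e^t$ for $t\ge0$,

$$\binom{|T|}{k}\le(k+m)^k\,\frac{(2+\ln N)^k}{k!}\le(k+m)^k\,e^2N.$$

Here $N=6n^2/\varepsilon$, and each subset is evaluated in polynomial time by discarding its $m$ farthest clients. □

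For $\varepsilon>1$, run the algorithm with $\varepsilon=1$. This completes the proof of the main theorem of Chen et al. [4, Theorem 2], with success probability one.

As a supplement, we remove $\varepsilon$ altogether. We average over the clients of a cluster, as in [9], and absorb an error of order $1/n$, in the spirit of [5].

**Corollary 1.** *With $\varepsilon=1/n$, Algorithm 1 is a deterministic $3$-approximation for $k$-MedO and $9$-approximation for $k$-MeaO, running in $(k+m)^k\cdot n^{O(1)}$ time.*

*Proof.* The running time follows from Theorem 1. Take $T$ as in Lemma 1, and let $C\subseteq Y$ be a nonempty optimal cluster with facility $f$. Put

$$A=\sum_{x\in C}d^z(x,f),\qquad B=\sum_{x\in C}d^z(x,T).$$

For $y\in C$, let $t_y\in T$ be nearest to $y$. For all $x,y\in C$, the triangle inequality and convexity give

$$d^z(x,t_y)\le3^{z-1}\bigl(d^z(x,f)+d^z(y,f)+d^z(y,T)\bigr),$$

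and the first two terms can be omitted when $x=y$. Summing over $x$ and averaging over $y$, we find a client $y\in C$ with

$$\sum_{x\in C}d^z(x,t_y)\le3^{z-1}\Bigl(\Bigl(2-\frac2{|C|}\Bigr)A+B\Bigr)\le3^{z-1}\Bigl(\Bigl(2-\frac2n\Bigr)A+B\Bigr).$$

Choose one such $t_y$ per cluster, and extend these to a $k$-subset of $T$. By Lemma 1, its cost is at most

$$3^{z-1}\Bigl(2-\frac2n+1+\frac1{3n}\Bigr)\mathrm{OPT}\le3^z\,\mathrm{OPT}.\qquad\square$$

## 3 Conclusion

Greedy selection followed by exhaustive search approximates metric $k$-MedO/$k$-MeaO within $3$/$9$, deterministically and in $(k+m)^k\cdot n^{O(1)}$ time. The outliers affect the greedy analysis only by adding $m$ facilities to the comparison set $H$, and the metric is needed only to pass from $T$ to $k$ facilities. The argument does not settle whether the ratios $1+2/e+\varepsilon$ and $1+8/e+\varepsilon$ of [1] can be reached without exponential dependence on $m$.

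## References

1. Agrawal, A., Inamdar, T., Saurabh, S., Xue, J.: Clustering what matters: optimal approximation for clustering with outliers. In: AAAI (2023). arXiv:2212.00696
2. Boutsidis, C., Liberty, E., Sviridenko, M.: Greedy minimization of weakly supermodular set functions. arXiv:1502.06528 (2015)
3. Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. In: SODA, pp. 642–651 (2001)
4. Chen, X., Han, L., Xu, D., Xu, Y., Zhang, Y.: k-Median/means with outliers revisited: a simple fpt approximation. In: COCOON 2023. LNCS, vol. 14423, pp. 295–302 (2024)
5. Chrobak, M., Kenyon, C., Noga, J., Young, N.E.: Incremental medians via online bidding. Algorithmica **50**, 455–478 (2008)
6. Chrobak, M., Kenyon, C., Young, N.E.: The reverse greedy algorithm for the metric k-median problem. Inf. Process. Lett. **97**, 68–72 (2006). arXiv:cs/0504104
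7. Cohen-Addad, V., Gupta, A., Kumar, A., Lee, E., Li, J.: Tight FPT approximations for k-median and k-means. In: ICALP. LIPIcs, vol. 132, pp. 42:1–42:14 (2019)
8. Feng, Q., Zhang, Z., Huang, Z., Xu, J., Wang, J.: Improved algorithms for clustering with outliers. In: ISAAC. LIPIcs, vol. 149, pp. 61:1–61:12 (2019)
9. Goyal, D., Jaiswal, R., Kumar, A.: FPT approximation for constrained metric k-median/means. In: IPEC. LIPIcs, vol. 180, pp. 14:1–14:19 (2020). arXiv:2007.11773
10. Gupta, A., Moseley, B., Zhou, R.: Structural iterative rounding for generalized k-median problems. In: ICALP. LIPIcs, vol. 198, pp. 77:1–77:18 (2021)
11. Hsu, D., Telgarsky, M.: Greedy bi-criteria approximations for k-medians and k-means. arXiv:1607.06203 (2016)
12. Jiang, T.: A combinatorial (9+ε)-approximation for k-means with outliers. arXiv:2612.26117 (2026)
13. Krishnaswamy, R., Li, S., Sandeep, S.: Constant approximation for k-median and k-means with outliers via iterative rounding. In: STOC, pp. 646–659 (2018)
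14. Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions I. Math. Program. **14**, 265–294 (1978)
15. Young, N.E.: K-medians, facility location, and the Chernoff-Wald bound. In: SODA, pp. 86–95 (2000)
16. Young, N.E.: An improved approximation algorithm for k-median. arXiv:2511.12230 (2025)
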